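\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scZ}{\mathcal{Z}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\qad}{q_{\mathrm{ad}}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\sel}{\textsc{sel}}
\newcommand{\pred}{\textsc{pred}}
\newcommand{\spl}{\textsc{split}}
\newcommand{\sweep}{\textsc{sweep}}

\begin{document}

\title{The Query Complexity of Active Learning\\ on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner is given a weighted graph whose nodes carry adversarial binary
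labels of cutsize at most $K$. It queries a batch of nodes, possibly chosen at
random, and predicts the other labels. Cesa-Bianchi, Gentile, Vitale and
Zappella determined the optimal placement of queries on trees and left general
graphs open. We characterize the optimal performance on every weighted graph,
up to absolute constant factors in queries, mistakes and cutsize. The number
of queries needed for $m$ expected mistakes is the largest total entropy of a
family of disjoint regions. Here the entropy of a region is the logarithm of
the largest number of its subsets that have cutsize at most $K$ and pairwise
differ in at least $m$ nodes. As consequences, we obtain the optimal trade-off
between queries and mistakes, and we show that adaptive queries give at most a
quadratic saving, which is attained. Finally, if uniform sparsest cut is
NP-hard to approximate within every constant, as a recent preprint asserts,
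then no polynomial-time learner is optimal up to constants unless
$\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}\label{s:intro}
In many classification tasks the similarities between data points are known in
advance, in the form of a graph, while labels are expensive. The usual
regularity assumption is that the labeling has small cutsize, meaning that the
edges joining different labels have small total weight. An active learner
chooses which nodes to query. The basic question is how many queries it needs
on a given graph in order to make at most $m$ mistakes whenever the cutsize is
at most $K$.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{cgvz10} answered this
question, up to constant factors, for deterministic query sets on unweighted
trees. Their queries break the tree into small pieces, and their adversary
gives a random label to each of the largest pieces. For general graphs they
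proved a lower bound in terms of effective resistances. They left open both a
characterization of optimality and the existence of an optimal efficient
algorithm.

Two examples show what changes beyond trees. First, take a $3$-regular expander
on $n$ nodes. If $L$ is any fixed set of at most $K/3$ nodes, the adversary can
afford to flip all the labels outside $L$, and so forces $(n-|L|)/2$ mistakes.
Yet copying the label of a single random node gives $\scO(K)$ expected
mistakes. Thus an optimal learner has to randomize its queries. Second, take
$N$ disjoint $d$-dimensional hypercubes, and let $K$ pay for halving one of
them. A few random queries per cube are likely to reveal which cube was halved.
But there are $d$ directions in which to halve it, and a learner that commits
to its queries in advance needs order $\log d$ of them in every cube. Thus a
piece of the graph may be worth many queries, and these costs add up even when
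the adversary can use only one piece at a time.

Our main result is that the second example displays the only obstacle to
learning. Define the entropy of a set of nodes $U$ as the logarithm of the
largest number of subsets of $U$ having cutsize at most $K$ and pairwise
Hamming distance at least $m$. Let $H(K,m)$ be the largest total entropy of a
family of disjoint sets. We prove that on every weighted graph the optimal
number $q(K,m)$ of queries satisfies
\begin{equation}\label{e:main}
\tfrac14\,H(K,\,9m)\;\le\;q(K,m)\;\le\;2600\,H\bigl(64K,\,m/7000\bigr)~.
\end{equation}
No factor depends on the graph, its weights, or the number of queries. We have
not tried to optimize the constants.

We then use~(\ref{e:main}) to measure the value of adaptivity. On trees, the
lower bound of~\cite[Remark~1]{cgvz10} extends to learners that choose each
query after seeing the previous answers. On general graphs we show that $Q$
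adaptive queries can always be replaced by a batch of $\scO(Q^2)$ queries, with
constant losses in $K$ and $m$, and that $\Omega(Q^2)$ are sometimes needed.
Finally, we give a conditional negative answer to the question of efficiency,
by a reduction from uniform sparsest cut.

The closest line of work on general graphs starts with Guillory and
Bilmes~\cite{gb09,gb11}. They bound the mistakes made with a fixed query set
$L$ by $\scO(K/\Psi(L))$, where $\Psi(L)$ is the smallest ratio of cutsize to
cardinality among nonempty sets avoiding $L$. Cohen-Addad, Lattanzi and
Meierhans~\cite{clm25} match the best value of $\Psi$ using $\scO(\log n)$
times more queries. John, Meierhans and Probst Gutenberg~\cite{jmp26}
approximate it within $\widetilde{\scO}(\log^{1.5}n)$ without extra queries,
through a tree cut sparsifier. The expander example shows that even an exact
maximizer of $\Psi$ can make $\Omega(n/K)$ times the optimal number of
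mistakes. Moreover, tree cut sparsifiers must distort cuts by
$\Omega(\log n)$ on some graphs (see~\cite{jmp26}), so they do not lead
to~(\ref{e:main}). Kleinberg's bound on the VC dimension of small
cuts~\cite{k00} gives sample sizes that hold for all connected unweighted
graphs but do not adapt to the graph at hand. Adaptive learners were studied by
Afshani et al.~\cite{acdfmsz07} and by Dasarathy, Nowak and Zhu~\cite{dnz15},
who also raise the question of optimality on a fixed graph.

Our proofs use several known ideas. Learning under a fixed distribution by
empirical risk minimization over a cover is due to Benedek and
Itai~\cite{bi91}, and packing lower bounds for queries appear in~\cite{kmt93}.
Applied directly to our problem, these two tools leave a gap of about $n/m$
between the upper and the lower bound. To close it, we learn the parity of many
independent labelings, which turns constant accuracy into high accuracy. We
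then combine the different accuracy levels by an argument modeled on dual
fitting for facility location~\cite{jmmsv03}. Different levels are charged to
disjoint regions of the graph, and this is why no logarithmic factor is lost.

\section{Preliminaries and basic notation}\label{s:prel}
Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and nonnegative edge
weights. We identify a labeling $y\in\{0,1\}^V$ with the set of nodes labeled
$1$. Its \textbf{cutsize} $\Phi(y)$ is the total weight of the edges whose
endpoints have different labels. For $R\subseteq V$, the quantity $\Phi_R(y)$
counts only those edges that have both endpoints in $R$. We write $y\oplus y'$
for the symmetric difference and call $|y\oplus y'|$ the distance between $y$
and $y'$. Both $\Phi$ and $\Phi_R$ are subadditive under $\oplus$. Throughout,
$K$ and $m$ are positive reals and $\log$ has base two.

A learner knows $G$ and the cutsize budget $K$, and may randomize. The labeling
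$y$ is fixed before its coins are tossed. A \textbf{batch learner} selects a
query set $L$, receives the restriction $y_L$, and outputs a labeling
$\widehat y$. An \textbf{adaptive learner} may choose each query after seeing
the earlier answers. Query budgets must be respected on every run. For a
learner $A$ we put $\err_A(y)=\E|\widehat y\oplus y|$, and we define
\[
\opt(Q,K)=\min_A\ \max_{y\,:\,\Phi(y)\le K}\err_A(y)~,
\]
where $A$ ranges over the batch learners making at most $Q$ queries. Let
$q(K,m)$ be the least $Q$ with $\opt(Q,K)\le m$, and let $\qad(K,m)$ be the
same quantity for adaptive learners.

\begin{definition}
A \textbf{$(K,m)$-code} in $U\subseteq V$ is a family of subsets of $U$ that
have cutsize at most $K$ in $G$ and pairwise distance at least $m$. Let
$h_{K,m}(U)$ be the logarithm of the largest size of such a code. The
\textbf{regional entropy} of $G$ is
\[
H(K,m)=\max\Bigl\{\,\sum_j h_{K,m}(U_j)\ :\ U_1,U_2,\ldots\subseteq V
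\text{ pairwise disjoint}\Bigr\}~.
\]
\end{definition}
Since $\{\emptyset\}$ is a code, $h_{K,m}(U)$ is either $0$ or at least $1$. If
$\Phi(U)\le K$ and $|U|\ge m$, the code $\{\emptyset,U\}$ shows that
$h_{K,m}(U)\ge1$.

A \textbf{prior} is a probability distribution on the labelings of cutsize at
most $K$. Given a prior, we denote by $\beta_v(L)$ the \textbf{Bayes error} at
node $v$, that is, the minimum of $\Prob\bigl(f(y_L)\ne y_v\bigr)$ over all
functions $f$.

\section{The active learning algorithm}\label{s:algo}
The algorithm has parameters $K$ and $m$. In its description and analysis we
abbreviate
\[
M=16m,\qquad h=h_{64K,m},\qquad H=H(64K,m)~.
\]
If $n<M$ the algorithm makes no queries and predicts arbitrarily. From now on
assume $n\ge M$, which implies $H\ge1$.

\smallskip
The \textbf{splitting procedure} $\spl(R,D)$ takes two sets of nodes with
$|R\cap D|\ge M$. Call $|U\cap D|$ the \emph{mass} of a set $U$. Among the
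partitions of $R$ into parts of mass at least $M$, the procedure returns one
that maximizes
\begin{equation}\label{e:split}
K\cdot(\text{number of parts})-(\text{weight of the edges joining different parts})~,
\end{equation}
with ties broken in favor of more parts. A part is \emph{large} if its mass is
at least $2M$, and \emph{small} otherwise.

\smallskip
The \textbf{selection algorithm} \sel\ first runs $\spl(V,V)$ and queries one
uniformly random node in each large part. Let $W$ be the union of the small
parts. To deal with $W$, consider the following finite zero-sum game. The
learner picks a set $L\subseteq V$ with $|L|\le2562H$ and a function
$f:\{0,1\}^L\to\{0,1\}^W$. The adversary picks $y$ with $\Phi(y)\le K$. The
loss is the number of nodes of $W$ on which $f(y_L)$ differs from $y$. The
algorithm draws $(L,f)$ from an optimal mixed strategy and adds $L$ to its
queries.

\smallskip
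The \textbf{prediction algorithm} \pred\ gives each large part the label of its
random node, and labels $W$ by $f(y_L)$.

\smallskip
The main task is to bound the value of the game. By the minimax theorem, it
suffices to find a good set $L$ for each prior. This is done by the
\textbf{sweeping procedure} \sweep. Choose $\ell\ge1$ with $2^{-\ell-1}\le m/n$,
and define thresholds $\theta_i=2^{i-\ell-1}$ for $i=0,\dots,\ell$. Thus
$\theta_0\le m/n$ and $\theta_\ell=1/2$. Set the price of a query to
$\lambda=M/(6H)$, and let
\[
X_i(L)=\{v\in W:\beta_v(L)>\theta_i\}~.
\]
Starting from $L_{-1}=\emptyset$, for $i=0,\dots,\ell$ the procedure chooses
$L_i$ to minimize
\begin{equation}\label{e:sweep}
\lambda|L|+\theta_i\,|X_i(L)|\qquad\text{over all }L\supseteq L_{i-1}~.
\end{equation}
It returns $L_\ell$.

\section{Analysis}\label{s:analysis}
We prove the two sides of~(\ref{e:main}) in Sections~\ref{ss:lower}
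and~\ref{ss:upper}. Three preliminary lemmas come first.

\begin{lemma}\label{l:split}
Suppose that $\spl(R,D)$ returns $N$ parts.
\begin{itemize}
\item[(a)] The edges joining different parts have total weight at most $KN$.
Hence the cutsizes of the parts sum to at most $\Phi(R)+2KN$.
\item[(b)] If $\Phi_R(y)\le K$, then some labeling of the large parts, constant
on each of them, differs from $y$ on a set of mass less than $M$.
\end{itemize}
\end{lemma}
\begin{proof}
The partition with one part gives~(\ref{e:split}) a positive value, which
proves~(a). For~(b), the labeling $y$ divides each large part $U$ into two
classes. Let $S_U$ be the one of smaller mass, possibly empty. Then
$U\setminus S_U$ has mass at least $M$. Suppose that $S=\bigcup_U S_U$ also has
mass at least $M$. Replace each large $U$ by $U\setminus S_U$ and add $S$ as a
new part. Every newly separated edge lies in $R$ and is cut by $y$, so these
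edges weigh at most $K$. The new partition has one more part, and its value is
no smaller. This contradicts the choice made by \spl.
\end{proof}

\begin{lemma}\label{l:bayes}
For every prior, every $L\subseteq V$ and all $u,v\in V$, the following hold.
\begin{itemize}
\item[(a)] $\beta_v(L)\le1/2$, and $\beta_v(L)$ does not increase when nodes are
added to $L$.
\item[(b)] $|\beta_u(L)-\beta_v(L)|\le\Prob(y_u\ne y_v)$.
\item[(c)] Let $y^1,\dots,y^T$ be independent draws from the prior. Any
function of $y^1_L,\dots,y^T_L$ differs from $y^1_v\oplus\dots\oplus y^T_v$ with
probability at least $\frac12\bigl(1-(1-2\beta_v(L))^T\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part~(a) is immediate. Part~(b) follows by using the best predictor for either
node to predict the other. For~(c), recall that the least error in predicting a
bit $x$ from an observation $O$ is
$\frac12\bigl(1-\E\bigl|\E[(-1)^x\mid O]\bigr|\bigr)$. When $x$ is the parity,
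the conditional expectation is the product of the $T$ independent variables
$\E[(-1)^{y^j_v}\mid y^j_L]$. The absolute value of each has mean
$1-2\beta_v(L)$.
\end{proof}

The next lemma is the standard bound for empirical risk minimization.
\begin{lemma}\label{l:erm}
Let $\scZ$ be a nonempty family of labelings of a finite nonempty set $X$, and
let $z$ be any labeling of $X$. Draw $t$ nodes of $X$ independently and
uniformly, and let $\widehat z\in\scZ$ have the fewest disagreements with $z$ on
the sample. Then
\[
\E|\widehat z\oplus z|\le\min_{g\in\scZ}|g\oplus z|+|X|\sqrt{\frac{\ln|\scZ|}{2t}}~.
\]
\end{lemma}
\begin{proof}
Let $p(g)$ and $\widehat p(g)$ be the true and empirical rates of disagreement
with $z$, and let $g^*$ minimize $p$. Then
$p(\widehat z)\le\widehat p(g^*)+\max_g\bigl(p(g)-\widehat p(g)\bigr)$. The
first term has mean $p(g^*)$. By Hoeffding's lemma each difference is
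sub-Gaussian with variance parameter $1/(4t)$, so the maximum has mean at most
$\sqrt{\ln|\scZ|/(2t)}$.
\end{proof}

\subsection{Lower bounds}\label{ss:lower}
The adversary looks for a region that receives few queries relative to its
entropy, and hides a random codeword there.

\begin{theorem}\label{t:lower}
Suppose $H(K,m)>0$. For every batch learner $A$ making at most $H(K,m)/4$
queries there is a labeling $y$ with $\Phi(y)\le K$ and $\err_A(y)\ge m/8$.
\end{theorem}
\begin{proof}
Take disjoint regions $U_j$ attaining $H(K,m)$, all with
$h_j=h_{K,m}(U_j)\ge1$. Let $L$ be the random query set. Since
$\sum_j\E|L\cap U_j|\le\frac14\sum_jh_j$, some $j$ has
$\E|L\cap U_j|\le h_j/4$. Draw $y$ uniformly from a code $\scF$ in $U_j$ of size
$2^{h_j}$.

With probability at least $1/2$ over the learner's coins,
$|L\cap U_j|<h_j/2$. As $|L\cap U_j|$ is an integer and $h_j\ge1$, this implies
$|L\cap U_j|\le h_j-1$. Fix such coins. All labels outside $U_j$ are $0$, so the
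learner has at most $|\scF|/2$ possible outputs. Each output is at distance less
than $m/2$ from at most one codeword. Therefore at least half of the codewords
cause at least $m/2$ mistakes. Averaging over the coins and over $y$ gives at
least $m/8$ expected mistakes.
\end{proof}

\subsection{Upper bounds}\label{ss:upper}
We start with the first step of \sel.

\begin{lemma}\label{l:large}
The procedure $\spl(V,V)$ returns at most $2H$ parts, and $|W|\le4MH$. If
$\Phi(y)\le K$, then \pred\ makes at most $2M$ expected mistakes outside $W$.
\end{lemma}
\begin{proof}
Let $N$ be the number of parts. By Lemma~\ref{l:split}(a), at least $N/2$ of them
have cutsize at most $4K$. Each of these has at least $M\ge m$ nodes, and hence
has $h(U)\ge1$. So $N\le2H$ and $|W|\le2MN\le4MH$. If the minority label of a
large part $U$ occurs $a_U$ times, the expected number of mistakes on $U$ is
$2a_U(|U|-a_U)/|U|\le2a_U$. Lemma~\ref{l:split}(b) gives $\sum_Ua_U<M$.
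\end{proof}

For a set $R\subseteq V$ with $|R\cap W|\ge M$, define
\[
b(R)=\sum_{U\in\spl(R,W)}\bigl(1+h(U)\bigr)~,
\]
and put $b(R)=0$ if $|R\cap W|<M$. If $R_0,R_1,\ldots$ are disjoint, then all
their parts are disjoint, and each part contains at least $M$ nodes of $W$.
Hence
\begin{equation}\label{e:additive}
\sum_ib(R_i)\le\frac{|W|}{M}+H\le5H~.
\end{equation}

The next lemma says that $b(R)$ bits give an approximate description, on
$R\cap W$, of the parity of any number of admissible labelings. The number of
labelings affects the error of the description but not its length.

\begin{lemma}\label{l:cover}
Let $r=|R\cap W|\ge M$. There is a family $\scZ$ of at most $2^{b(R)}$ labelings
of $R$ with the following property. Let $y^1,\dots,y^T$ have cutsize at most
$K$, and put $c=\sum_j\Phi_R(y^j)$. Then $z=y^1\oplus\dots\oplus y^T$ differs
from some member of $\scZ$ on at most
\[
\frac r8+M\Bigl(1+\frac{3\,(c+\Phi(R))}{K}\Bigr)
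\]
nodes of $R\cap W$.
\end{lemma}
\begin{proof}
Let $\spl(R,W)$ have $N$ parts, so that $NM\le r$. In each small part $U$ fix a
$(64K,m)$-code $\scF_U$ of maximum size. Let $\scZ$ consist of the labelings
that are constant on each large part and equal to a member of $\scF_U$ on each
small part $U$. Then $|\scZ|\le2^{b(R)}$. We approximate $z$ separately on the
two kinds of parts.

\smallskip\noindent
\textsl{Large parts.} Give $y^j$ the load $\Phi_R(y^j)\le K$. Start with each
$y^j$ in its own group, and repeatedly merge two groups whose loads sum to at
most $K$. At the end any two groups have total load above $K$, so there are at
most $1+2c/K$ groups. Lemma~\ref{l:split}(b) applies to the parity of each
group. The parity of the resulting approximations is constant on each large
part, and differs there from $z$ on at most $M(1+2c/K)$ nodes of $W$.

\smallskip\noindent
\textsl{Small parts.} An edge leaving the set $z\cap U$ either leaves $U$, or
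lies inside $U$ and is cut by $z$. By Lemma~\ref{l:split}(a),
\[
\sum_U\Phi(z\cap U)\le c+\Phi(R)+2KN~.
\]
So at most $(c+\Phi(R))/(64K)+N/32$ small parts have $\Phi(z\cap U)>64K$. Each
contains fewer than $2M$ nodes of $W$. Choosing arbitrary codewords on these
parts causes at most $M(c+\Phi(R))/(32K)+r/16$ disagreements in $W$. On every
other small part, $z\cap U$ is at distance less than $m$ from some codeword,
since otherwise it could be added to $\scF_U$. These parts contribute at most
$Nm\le r/16$ disagreements. Adding the three contributions proves the lemma.
\end{proof}

Now fix a prior, and write $\vol(R)=\E\,\Phi_R(y)$. Lemma~\ref{l:cover} lets us
learn a parity to constant accuracy. By Lemma~\ref{l:bayes}(c), this is possible
only if each single labeling can be learned much more accurately.

\begin{lemma}\label{l:region}
Let $R\subseteq V$, let $r=|R\cap W|$, and let $\theta=1/T$ for an integer
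$T\ge2$. There is a set $L$ with $|L|\le24\,b(R)$ such that
\[
\theta\,\bigl|\{v\in R\cap W:\beta_v(L)\le\theta\}\bigr|
\ \ge\ \frac38\,\theta r-\frac52\,M\Bigl(\theta+\frac{3\,(\vol(R)+\theta\,\Phi(R))}{K}\Bigr)~.
\]
\end{lemma}
\begin{proof}
If $r<M$, the right-hand side is negative and we take $L=\emptyset$. Otherwise
$b(R)\ge1$. Let $z$ be the parity of $T$ independent draws $y^1,\dots,y^T$ from
the prior, and put
\[
\Delta=M\Bigl(1+\frac{3\,(T\vol(R)+\Phi(R))}{K}\Bigr)~.
\]
Independently sample $t=\lfloor24\,b(R)\rfloor\ge23\,b(R)$ uniform nodes of
$R\cap W$. Apply Lemma~\ref{l:erm} to the restrictions to $R\cap W$ of the family
in Lemma~\ref{l:cover}. Since $\sqrt{(\ln2)/46}<1/8$, the resulting $\widehat z$
differs from $z$ on at most $r/4+\Delta$ nodes of $R\cap W$ in expectation. Fix a
sample for which this bound holds in expectation over $y^1,\dots,y^T$ alone, and
let $L$ be its set of nodes.

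With a fixed rule for ties, $\widehat z$ is a function of $y^1_L,\dots,y^T_L$. If
$\beta_v(L)>\theta$, then Lemma~\ref{l:bayes}(c) gives
\[
\Prob(\widehat z_v\ne z_v)\ge\tfrac12\bigl(1-(1-2/T)^T\bigr)\ge\tfrac12(1-e^{-2})>\tfrac25~.
\]
So at most $\frac52(r/4+\Delta)$ nodes of $R\cap W$ have $\beta_v(L)>\theta$, and
at least $\frac38r-\frac52\Delta$ do not. Multiplying by $\theta$ gives the
claim.
\end{proof}

This lemma handles only a constant fraction of a region. We now apply it at
every threshold of \sweep, on regions chosen so that~(\ref{e:additive}) pays for
all thresholds at once.

\begin{lemma}\label{l:sweep}
For every prior, the set returned by \sweep\ satisfies $|L_\ell|\le2562H$ and
$\sum_{v\in W}\beta_v(L_\ell)\le427M$.
\end{lemma}
\begin{proof}
For every $v\in V$ define
\[
\alpha_v=\min_{0\le i\le\ell}\max\bigl\{\theta_i,\beta_v(L_i)\bigr\}~,
\]
and let $\Gamma=\sum_{v\in W}\alpha_v$. By Lemma~\ref{l:bayes}(a) we have
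$\beta_v(L_\ell)\le\alpha_v\le1/2$. It therefore suffices to show that
$\lambda|L_\ell|\le\Gamma\le427M$.

\smallskip\noindent
\textsl{Step 1: the number of queries.} Let
$Y_i=X_i(L_{i-1})\setminus X_i(L_i)$. Comparing $L_i$ with $L_{i-1}$
in~(\ref{e:sweep}) gives $\lambda|L_i\setminus L_{i-1}|\le\theta_i|Y_i|$. Let
$v\in Y_i$. For $j>i$ we have $\beta_v(L_{j-1})\le\theta_i<\theta_j$, so
$v\notin Y_j$. Thus the sets $Y_i$ are disjoint. Moreover
$\alpha_v\ge\theta_i$, because $\theta_j\ge\theta_i$ for $j\ge i$, while
$\beta_v(L_j)\ge\beta_v(L_{i-1})>\theta_i$ for $j<i$. Summing over $i$ gives
$\lambda|L_\ell|\le\Gamma$.

\smallskip\noindent
\textsl{Step 2: the regions.} By Lemma~\ref{l:bayes}(b),
$|\alpha_u-\alpha_v|\le\Prob(y_u\ne y_v)$, since taking maxima and minima
preserves such a bound. Hence
\[
\int_0^\infty\Phi\bigl(\{v:\alpha_v>s\}\bigr)\,ds
=\sum_{(u,v)\in E}w_{uv}|\alpha_u-\alpha_v|\le\E\,\Phi(y)\le K~.
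\]
For each $i$ choose $s_i\in[\theta_i,2\theta_i)$ to minimize the cutsize of
$B_i=\{v\in V:\alpha_v>s_i\}$. These intervals are disjoint, so
$\sum_i\theta_i\Phi(B_i)\le K$. We have
$B_0\supseteq B_1\supseteq\dots\supseteq B_\ell=\emptyset$. For $0\le i<\ell$
let $R_i=B_i\setminus B_{i+1}$ and $r_i=|R_i\cap W|$. The regions $R_i$ are
disjoint and satisfy $\Phi(R_i)\le\Phi(B_i)+\Phi(B_{i+1})$. Therefore
\begin{equation}\label{e:sums}
\sum_{i<\ell}\theta_i\le\frac12,\qquad
\sum_{i<\ell}\vol(R_i)\le K,\qquad
\sum_{i<\ell}\theta_i\Phi(R_i)\le\frac32K~.
\end{equation}
On $R_i$ we have $\theta_i<\alpha_v<4\theta_i$, and outside $B_0$ we have
$\alpha_v<2\theta_0\le2m/n$. So
\begin{equation}\label{e:gamma}
\Gamma\le2m+4\sum_{i<\ell}\theta_ir_i~.
\end{equation}

\smallskip\noindent
\textsl{Step 3: the size of the regions.} Every $v\in R_i\cap W$ lies in
$X_i(L_i)$, since otherwise $\alpha_v\le\theta_i$. For any $L\subseteq V$,
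comparing $L_i$ with $L_i\cup L$ in~(\ref{e:sweep}) thus gives
\[
\theta_i\,\bigl|\{v\in R_i\cap W:\beta_v(L)\le\theta_i\}\bigr|
\le\theta_i\,\bigl|X_i(L_i)\setminus X_i(L_i\cup L)\bigr|\le\lambda|L|~.
\]
Take for $L$ the set given by Lemma~\ref{l:region} for $R_i$ and $\theta_i$. We
get
\[
\frac38\,\theta_ir_i\le24\lambda\,b(R_i)
+\frac52\,M\Bigl(\theta_i+\frac{3\,(\vol(R_i)+\theta_i\Phi(R_i))}{K}\Bigr)~.
\]
Summing over $i<\ell$ and using~(\ref{e:additive}) and~(\ref{e:sums}),
\[
\frac38\sum_{i<\ell}\theta_ir_i\le120\lambda H+\frac52\cdot8M=40M~.
\]
Now~(\ref{e:gamma}) gives $\Gamma\le M/8+1280M/3\le427M$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
On every weighted graph and for all $K,m>0$, the algorithm \sel\ makes at most
$2600\,H(64K,m)$ queries, and \pred\ makes at most $7000\,m$ expected mistakes
on every labeling of cutsize at most $K$. Consequently,
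\[
\tfrac14\,H(K,\,9m)\;\le\;q(K,m)\;\le\;2600\,H\bigl(64K,\,m/7000\bigr)~.
\]
\end{theorem}
\begin{proof}
The first claim is trivial if $n<M$. Otherwise, by Lemma~\ref{l:sweep}, every
mixed strategy of the adversary in the game of Section~\ref{s:algo} has a reply
with expected loss at most $427M$. By the minimax theorem, an optimal mixed
strategy of the learner has expected loss at most $427M$ against every $y$ with
$\Phi(y)\le K$. Together with Lemma~\ref{l:large}, this gives at most $2564H$
queries and $429M=6864\,m$ expected mistakes. Rescaling $m$ gives the upper bound
on $q(K,m)$. The lower bound is Theorem~\ref{t:lower} with $9m$ in place of $m$.
\end{proof}

\begin{remark}
Some slack in the cutsize is necessary in Theorem~\ref{t:main}. On a line graph
with $K=1$ there are $2n$ admissible labelings, and each nonempty one contains an
endpoint. So $H(1,m)\le2\log(2n)$ for all $m$. On the other hand, a uniformly
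random position of the cut edge shows that $q(1,\sqrt n)=\Omega(\sqrt n)$.
\end{remark}

\subsection{Calibrating the number of queries}
A second criterion studied on trees in~\cite{cgvz10} is the sum of queries and
mistakes when $K$ is known. Its optimal value on a general graph is governed by
\[
\Lambda(K)=\inf_{m>0}\bigl(m+H(K,m)\bigr)~.
\]
\begin{corollary}
On every weighted graph,
\[
\tfrac18\,\Lambda(K)\le\min_{Q\ge0}\bigl(Q+\opt(Q,K)\bigr)\le7000\,\Lambda(64K)~.
\]
\end{corollary}
\begin{proof}
The upper bound follows from the first claim of Theorem~\ref{t:main}. If
$m>8\,\opt(Q,K)$, then Theorem~\ref{t:lower} gives $H(K,m)\le4Q$. Hence
$\Lambda(K)\le8\,\opt(Q,K)+4Q$ for every $Q$.
\end{proof}

As an illustration, consider a line graph with $K$ even and
$2\le K\le m\le n/5$. A region made of $K/2$ consecutive intervals of length
$\lceil8m/K\rceil$ has entropy $\Omega(K)$, as one sees by labeling the intervals
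with a binary code of relative distance $1/4$. There is room for $\Omega(n/m)$
such regions. Equally spaced queries and Theorem~\ref{t:lower} give a matching
upper bound, so $H(K,m)=\Theta(nK/m)$. For $K\le n/25$ this gives
$\Lambda(K)=\Theta(\sqrt{nK})$, in agreement with~\cite{cgvz10}.

Next, consider an expander, with $\Phi(S)\ge\gamma\min\{|S|,n-|S|\}$ for all $S$,
and let $2K/\gamma<m\le n$. A code then has at most two members, and if it has
two, one of them contains more than half of the nodes. So $H(K,m)=1$, which
corresponds to the single random query of Section~\ref{s:intro}.

\section{On the power of adaptive queries}\label{s:adaptive}
We use the following observation here and in the next section. Let $A$ be an
adaptive learner, and let $\pi(S)$ be the probability that $A$ queries no node of
$S$ when all labels are $0$. On that event $A$ behaves identically on the
labelings $\emptyset$ and $S$. By the triangle inequality,
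\begin{equation}\label{e:two}
\err_A(\emptyset)+\err_A(S)\ge\pi(S)\,|S|~.
\end{equation}

\begin{theorem}\label{t:adaptive}
(a) On every weighted graph and for all $K,m>0$,
\[
q(K,m)\le10400\;\qad\bigl(64K,\,m/63000\bigr)^2~.
\]
(b) For every integer $N\ge1$ there are a connected unweighted graph and values
$K,m$ such that $q(K,m)\ge N^2/4$, while $\qad(cK,m/c)\le C_cN$ for every
$c\ge1$. Here $C_c$ depends only on $c$.
\end{theorem}
\begin{proof}
(a) Suppose that an adaptive learner with $Q$ queries makes fewer than $m/8$
expected mistakes on every labeling of cutsize at most $K$. We claim that
$H(K,m)\le4Q^2$. Take disjoint regions of positive entropy attaining $H(K,m)$.

For fixed coins the learner has at most $2^Q$ possible outputs. A code of size at
least $2^{Q+1}$ would therefore force $m/4$ expected mistakes, as in the proof of
Theorem~\ref{t:lower}. So each region has entropy at most $Q+1$. Each region also
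contains a codeword $S$ with $|S|\ge m/2$, and~(\ref{e:two}) gives $\pi(S)<1/2$.
So on the all-zero labeling each region is queried with probability above $1/2$,
and there are at most $2Q$ regions. Hence $H(K,m)\le2Q(Q+1)\le4Q^2$. Apply the
claim with $64K$ and $m/7000$ in place of $K$ and $m$, and use
Theorem~\ref{t:main}.

\smallskip
(b) Let $d=2^N$ and $n_0=2^d$. Take $N$ copies of the hypercube $\{0,1\}^d$ and
join their all-zero nodes in a path. Put $K=n_0/2$ and $m=n_0/18$. In each cube,
the $d$ sets $\{x:x_i=1\}$ form a $(K,9m)$-code. So $H(K,9m)\ge N^2$ and
$q(K,m)\ge N^2/4$.

For the adaptive learner we need two facts about a labeling of a cube with
cutsize $\varphi$. First, if the minority label has frequency $p$, then
$\varphi\ge n_0\,p\log(1/p)$. This is the edge-isoperimetric
inequality~\cite{h64}. Second, for all $c,\delta>0$ there is an integer $J$,
independent of $d$, with the following property: if $\varphi\le cn_0/2$, the
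labeling is within distance $\delta n_0$ of a $J$-junta, that is, a function of at
most $J$ coordinates. This is Friedgut's theorem~\cite{f98}.

Let $\varepsilon=1/(18c)$. Choose an integer $s\ge1$ such that
\[
(1-p)^s\le\frac{\varepsilon}{6c}\log\frac1p\qquad\text{for all }0<p\le\tfrac12~.
\]
This is possible because the right-hand side is at least $1$ for small $p$ and is
never below $\varepsilon/(6c)$. Let $F=\lceil3sc^2/(2\varepsilon)\rceil$ and
$\delta=\varepsilon/(6F)$, and take $J$ from Friedgut's theorem. All these
constants depend only on $c$. The learner proceeds in three stages.
\begin{enumerate}
\item It queries $s$ independent uniform nodes in each cube, and calls the cube
\emph{mixed} if both labels appear.
\item In each mixed cube, up to a total of $F$ cubes, it runs empirical risk
minimization over the $J$-juntas on
$\lceil(JN+2^J)/\delta^2\rceil$ fresh uniform nodes.
\item In every remaining cube, it copies the label of one fresh uniform node.
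\end{enumerate}
This takes at most $C_cN$ queries.

Let $\Phi(y)\le cK$, and let $p_j$ be the minority frequency in cube $j$. Then
$\sum_jp_j\le\sum_jp_j\log(1/p_j)\le c/2$. A cube handled in stage~3 contributes
at most $2p_jn_0$ expected mistakes. Cube $j$ is not mixed with probability at
most $2(1-p_j)^s$, so the cubes that are not mixed contribute at most
$4n_0\sum_jp_j(1-p_j)^s\le\varepsilon n_0/3$.

The expected number of mixed cubes is at most $s\sum_jp_j\le sc/2$. Some mixed
cube is thus left for stage~3 with probability at most $sc/(2F)$. Such cubes
contribute at most $\frac{sc}{2F}\cdot cn_0\le\varepsilon n_0/3$.

Finally, there are at most $d^J2^{2^J}=2^{JN+2^J}$ juntas. By Friedgut's theorem
and Lemma~\ref{l:erm}, stage~2 contributes at most
$F\cdot2\delta n_0=\varepsilon n_0/3$. The total is at most
$\varepsilon n_0=m/c$.
\end{proof}

Part~(b) also shows that no lower bound which applies to adaptive learners, such
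as the effective resistance bound of~\cite{cgvz10}, can characterize batch
learning on general graphs.

\section{On efficient implementation}\label{s:hard}
A direct implementation of \sel\ takes superpolynomial time. We now give evidence
that this is true of every optimal learner. Call a learner
\textbf{$C$-optimal} if, given any graph with rational weights, a rational $K>0$
and an integer $Q$, it makes at most $CQ$ queries and at most $C\,\opt(Q,CK)$
expected mistakes on every labeling of cutsize at most $K$. We allow such a
learner to be adaptive, although it competes only with batch learners.
Theorems~\ref{t:lower} and~\ref{t:main} show that \sel\ and \pred, run with a
suitable $m$, are $C$-optimal for an absolute constant $C$.

The sparsity of a graph is
\[
\sigma(G)=\min_{\emptyset\ne S\subsetneq V}\frac{n\,\Phi(S)}{|S|\,(n-|S|)}~.
\]
\textbf{Hypothesis (SC).} For every $\rho>1$ there is a polynomial-time map from
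CNF formulas to graphs with nonnegative rational weights, such that
$\sigma(G)\le1$ if the formula is satisfiable and $\sigma(G)\ge\rho$ otherwise.

\smallskip
Up to a rescaling of the weights, this is the usual gap form of the statement
that uniform sparsest cut is NP-hard to approximate within every constant. That
statement is the main result of a recent preprint~\cite{oai26}. We have not
verified its proof, and so we keep (SC) as an explicit hypothesis. It is used
only in this section.

Let $G^t$ be the $t$-th Cartesian power of $G$. Its node set is $V^t$, and each
line obtained by fixing all coordinates but one is a copy of $G$.

\begin{lemma}\label{l:power}
Let $t\ge2$.
\begin{itemize}
\item[(a)] If $\sigma(G)\ge\rho$, then copying the label of one uniform node of
$G^t$ gives at most $2\Phi(y)/\rho$ expected mistakes on every labeling $y$ of
$G^t$.
\item[(b)] If $\sigma(G)\le1$, then $G^t$ contains $t$ disjoint sets of a common
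size $a\ge1$, each of cutsize at most $ta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) On each line, the cutsize of $y$ is at least $\rho n$ times its variance under
the uniform distribution on that line. Summing over all lines and applying the
Efron--Stein inequality gives $\Phi(y)\ge\rho\,n^t\,\mathrm{Var}(y)$. The expected
number of mistakes is $2n^t\,\mathrm{Var}(y)$.

(b) Choose a nonempty proper subset $S$ with
$\Phi(S)\le|S|(n-|S|)/n\le\min\{|S|,n-|S|\}$. Let $S_i$ consist of the tuples
whose $i$-th coordinate is in $S$ and whose other coordinates are not. These $t$
sets are disjoint and have size $a=|S|(n-|S|)^{t-1}$. A line meets $S_i$ in a copy
of $\emptyset$, $S$ or $V\setminus S$. So its contribution to $\Phi(S_i)$ is at
most the size of this intersection, and each of the $t$ directions contributes at
most $a$.
\end{proof}

The reduction does not ask the learner to estimate its own error. It only
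observes where the queries go, and uses this to prune a self-reduction, much as
in Selman's argument for P-selective sets~\cite{s79}.

\begin{theorem}\label{t:hard}
Assume (SC). If a randomized polynomial-time $C$-optimal learner exists for some
constant $C$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
We may assume that $C$ is a positive integer. Put $t=96C$ and $\rho=9C^2t$. The
\emph{gadget} of a formula is $G^t$, where $G$ is its image under (SC). By the
theorem of Valiant and Vazirani~\cite{vv86}, it suffices to find, in randomized
polynomial time, the satisfying assignment of a formula $\psi$ that has exactly
one. Let $n_0$ be a polynomial bound on the number of nodes in the gadget of any
formula obtained from $\psi$ by fixing variables.

\smallskip\noindent
\textbf{Claim.} Given a list of $N\ge n_0$ such formulas and an integer
$1\le a\le n_0$, one can select at most $N/2$ of them in randomized polynomial
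time with the following guarantee. If exactly one formula is satisfiable, and its
gadget satisfies Lemma~\ref{l:power}(b) with this $a$, then it is selected except
with exponentially small probability.

\smallskip\noindent
\textsl{Proof of Claim.} Run the learner on the disjoint union of the gadgets,
with $K=ta$ and $Q=2N$, and answer $0$ to every query. Call a gadget \emph{busy}
if it receives at least $t/4=24C$ queries. At most $N/12$ gadgets are busy. Repeat
this independently polynomially many times, and select the gadgets that are busy
in at least a sixth of the runs. At most $N/2$ are selected.

Now assume the conditions of the guarantee. A batch learner can query the whole
gadget of the satisfiable formula and one uniform node in every other gadget. This
takes at most $2N$ queries, so Lemma~\ref{l:power}(a) gives
$\opt(2N,CK)\le2CK/\rho$. The $C$-optimal learner therefore makes at most
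$2C^2ta/\rho<a/4$ expected mistakes on every labeling of cutsize at most $K$.
By~(\ref{e:two}), in our runs it queries each of the $t$ sets of
Lemma~\ref{l:power}(b) with probability above $1/2$. The number of these sets that
it queries is at most $t$ and has mean above $t/2$. So this number is at least
$t/4$ with probability at least $1/3$, in which case the gadget is busy.
Hoeffding's inequality proves the claim.

\smallskip
We now fix the variables of $\psi$ one at a time, keeping a list of at most
$n_0^2$ distinct partial assignments. At each step, extend every assignment in
both ways. At most one of the resulting formulas is satisfiable. Separately for
each $a=1,\dots,n_0$, apply the claim repeatedly to this list until fewer than
$n_0$ formulas remain. The new list is the union of the survivors over all $a$.
The claim is used polynomially many times. Hence, with high probability, the
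satisfiable formula survives every step through the correct value of $a$. At the
end we test all the assignments on the list.
\end{proof}

\section{Conclusions and open problems}
The regional entropy determines the query complexity of batch active learning on
every weighted graph, and also the best sum of queries and mistakes, up to
absolute constants in the parameters. Adaptive queries save at most a quadratic
amount, and this saving occurs. Under (SC), optimality up to constants cannot be
reached in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

We have determined the adaptive query complexity only up to a square. The proof of
Theorem~\ref{t:adaptive} bounds it from below both by the number of regions that
must be inspected and by the entropy of a single region. A characterization up to
constants would have to explain how these two costs interact.

Unlike the tree algorithm of~\cite{cgvz10} for a fixed query budget, our learner
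is told $K$. We have not determined the price of not knowing it on general graphs.
It would also be useful to identify classes of graphs, such as planar graphs, on
which the bounds of Theorem~\ref{t:main} can be attained efficiently.

\begin{thebibliography}{99}

\bibitem{acdfmsz07}
P.~Afshani, E.~Chiniforooshan, R.~Dorrigiv, A.~Farzan, M.~Mirzazadeh, N.~Simjour,
and H.~Zarrabi-Zadeh.
On the complexity of finding an unknown cut via vertex queries.
In \emph{COCOON}, 2007.

\bibitem{bi91}
G.~M. Benedek and A.~Itai.
Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem{cgvz10}
N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella.
Active learning on trees and graphs.
In \emph{COLT}, 2010. arXiv:1301.5112.

\bibitem{clm25}
V.~Cohen-Addad, S.~Lattanzi, and S.~Meierhans.
Algorithms and hardness for active learning on graphs.
In \emph{ICML}, 2025.

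\bibitem{dnz15}
G.~Dasarathy, R.~Nowak, and X.~Zhu.
$S^2$: An efficient graph based active learning algorithm with application to
nonparametric classification.
In \emph{COLT}, 2015. arXiv:1506.08760.

\bibitem{f98}
E.~Friedgut.
Boolean functions with low average sensitivity depend on few coordinates.
\emph{Combinatorica}, 18(1):27--35, 1998.

\bibitem{gb09}
A.~Guillory and J.~Bilmes.
Label selection on graphs.
In \emph{NIPS}, 2009.

\bibitem{gb11}
A.~Guillory and J.~Bilmes.
Active semi-supervised learning using submodular functions.
In \emph{UAI}, 2011. arXiv:1202.3726.

\bibitem{h64}
L.~H. Harper.
Optimal assignments of numbers to vertices.
\emph{Journal of the SIAM}, 12(1):131--135, 1964.

\bibitem{jmmsv03}
K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi, and V.~V. Vazirani.
Greedy facility location algorithms analyzed using dual fitting with
factor-revealing LP.
\emph{Journal of the ACM}, 50(6):795--824, 2003.

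\bibitem{jmp26}
J.~John, S.~Meierhans, and M.~Probst Gutenberg.
An approximation algorithm for graph label selection.
In \emph{ICML}, 2026. arXiv:2605.18623.

\bibitem{k00}
J.~Kleinberg.
Detecting a network failure.
In \emph{FOCS}, 2000.

\bibitem{kmt93}
S.~R. Kulkarni, S.~K. Mitter, and J.~N. Tsitsiklis.
Active learning using arbitrary binary valued queries.
\emph{Machine Learning}, 11:23--35, 1993.

\bibitem{oai26}
OpenAI.
Constant-factor hardness of uniform sparsest cut.
Preprint, September 2026. \texttt{github.com/openai/math}.

\bibitem{s79}
A.~L. Selman.
P-selective sets, tally languages, and the behavior of polynomial time
reducibilities on NP.
\emph{Mathematical Systems Theory}, 13:55--65, 1979.

\bibitem{vv86}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\end{thebibliography}

\end{document}
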